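# A Short Proof of the Bahadur Representation for Pilot One-Step Estimators with Non-randomly Distributed and Missing Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Communication-efficient Pilot One-step Update (CPOU) estimators of Liu, Wu, Yang, and Liu (2026) are designed for incomplete data whose storage location depends on their values. The main theorem of that paper is a Bahadur representation. We give a short, self-contained proof based on a single linearization of a weighted gradient around the pilot estimate. This one formula yields the rates of both pilot estimators and the expansions of all four updated estimators. The proof accounts for the dependence within the pilot sample and allows the pilot size to diverge arbitrarily slowly. We also make explicit the conditions that the original statements leave implicit, and correct a sign in the asymptotic covariance.

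**KEYWORDS:** Bahadur representation; Distributed estimation; Inverse probability weighting; Newton step; Pilot sample

## 1. Introduction

When a dataset is spread over many machines, statistical accuracy must be weighed against communication. Averaging local estimates takes one round of communication (Zhang, Wainwright, and Duchi 2012). Newton-type corrections spend further rounds to approach the accuracy of the pooled estimator (Huang and Huo 2019; Jordan, Lee, and Yang 2019). Both approaches need the local datasets to resemble the population.

This requirement fails when records are sorted before they are stored. Wang et al. (2020, 2021) therefore collected a small pilot sample from all machines and took one Newton step from the pilot estimate. Missing values are a second source of bias, usually treated by inverse probability weighting (IPW; Robins, Rotnitzky, and Zhao 1994; Wooldridge 2007). Shi et al. (2021) and Vazquez et al. (2026) developed distributed versions of IPW. Liu et al. (2026) addressed both problems with the CPOU1 and CPOU2 estimators, and their Theorem 1 is the subject of this paper.

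Liu et al. (2026) obtain the rates of the preliminary estimators from a separate lemma. Their proofs are in an online supplement that we have not seen, so we cannot compare with them line by line. The closest argument available to us is that of Wang et al. (2020, Appendices A and B) for generalized linear models with complete data. It expands the pooled estimator, splits its distance from the one-step estimator into three terms, and bounds these under a condition on third derivatives.

Our proof needs neither the pooled estimator nor a separate expansion for the pilot rates. It has three steps. First, a variance bound shows that pilot averages obey the law of large numbers, however the data are stored. Second, we expand the gradient around the pilot estimate, so that the Hessian in the expansion is exactly the matrix that CPOU1 inverts. The same expansion gives the pilot rates, because the pilot gradient vanishes at the pilot estimate. Third, a lower bound on the nuisance error puts the remainder in its stated form.

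The tools are classical, and our contribution is their arrangement. Expanding around the current iterate is the usual proof that Newton's method converges quadratically. For the statistical theory of such steps, see Bickel (1975), Robinson (1988), and Verrill (2007). Our consistency argument is that of Wald (1949), and Lemma 1(b) adapts Lemma 4.3 of Newey and McFadden (1994) to the pilot sample.

Section 2 describes the model, and Section 3 recalls the estimators. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material that follows Section 5.

## 2. Problem Setup

Let $X_i=(Z_i,T_i,\delta_i)$, $i=1,\dots,N$, be independent copies of $X=(Z,T,\delta)$. Here $Z=(Z^o,Z^m)$, the vector $W=(Z^o,T)$ is always recorded, and $\delta\in\{0,1\}$ indicates whether $Z^m$ is recorded. The data are missing at random (MAR):
$$P(\delta=1\mid Z,T)=\pi(W;\gamma^*).$$

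Suppressing the data in the notation, write $\ell(\theta)=\ell(Z;\theta)$ for the loss and
$$g(\gamma)=-\delta\log\pi(W;\gamma)-(1-\delta)\log\{1-\pi(W;\gamma)\}.$$
The parameters $\theta^*\in\Theta\subset\mathbb R^p$ and $\gamma^*\in\Gamma\subset\mathbb R^d$ are the unique minimizers of $E\ell(\theta)$ and $Eg(\gamma)$, and both minima are finite.

The indices are partitioned among $K$ machines into sets $\mathcal S_k$ of sizes $n_k$. The partition may depend on the data. As in Liu et al. (2026, Section 7), the missing mechanism is homogeneous across machines. Formally, given all $(Z_i,T_i)$ and the partition, the $\delta_i$ are independent with success probabilities $\pi(W_i;\gamma^*)$. This allows any storage rule based on the $(Z_i,T_i)$, including the three rules simulated in that paper.

Given the data and the partition, the machines independently draw simple random samples without replacement, of sizes $\tilde n_k=n_kn_0/N$. Their union is the pilot sample $\mathcal P$, of size $n_0$. Put
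$$\mathbb P_Nh=\frac1N\sum_{i=1}^Nh(X_i),\qquad \mathbb P_0h=\frac1{n_0}\sum_{i\in\mathcal P}h(X_i).$$
The global losses are
$$G(\gamma)=\mathbb P_Ng(\gamma),\qquad f(\theta,\gamma)=\mathbb P_N\Big[\frac{\delta}{\pi(W;\gamma)}\ell(\theta)\Big].$$
Replacing $\mathbb P_N$ by $\mathbb P_0$ defines $G_{\mathcal P}$ and $f_{\mathcal P}$. Derivatives of $f$ and $f_{\mathcal P}$ are taken in $\theta$.

## 3. The CPOU Methods

Both methods of Liu et al. (2026) start from the pilot estimates
$$\hat\gamma_{\mathcal P}=\arg\min_{\gamma\in\Gamma}G_{\mathcal P}(\gamma),\qquad \hat\theta_{\mathcal P}=\arg\min_{\theta\in\Theta}f_{\mathcal P}(\theta,\hat\gamma_{\mathcal P}).$$

### 3.1. The CPOU1 Algorithm

The machines transmit gradients and Hessians, and the center takes one Newton step for each parameter:
$$\hat\gamma_{os}=\hat\gamma_{\mathcal P}-\nabla^2G(\hat\gamma_{\mathcal P})^{-1}\nabla G(\hat\gamma_{\mathcal P}),$$
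$$\hat\theta_{CPOU1}=\hat\theta_{\mathcal P}-\nabla^2f(\hat\theta_{\mathcal P},\hat\gamma_{os})^{-1}\nabla f(\hat\theta_{\mathcal P},\hat\gamma_{os}).$$

### 3.2. The CPOU2 Algorithm

The machines transmit only gradients, and the Hessians come from the pilot sample:
$$\hat\gamma_{cos}=\hat\gamma_{\mathcal P}-\nabla^2G_{\mathcal P}(\hat\gamma_{\mathcal P})^{-1}\nabla G(\hat\gamma_{\mathcal P}),$$
$$\hat\theta_{CPOU2}=\hat\theta_{\mathcal P}-\nabla^2f_{\mathcal P}(\hat\theta_{\mathcal P},\hat\gamma_{cos})^{-1}\nabla f(\hat\theta_{\mathcal P},\hat\gamma_{cos}).$$

## 4. Theoretical Results

Throughout, $p$ and $d$ are fixed, $N\ge n_0\to\infty$, and $K$ may vary with $N$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and "w.h.p." means with probability tending to one. For random $r\ge0$, we write $R=O_p(r)$ if $\|R\|\le\xi r$ w.h.p. for some $\xi=O_p(1)$, and similarly for $o_p(r)$. Let $B_\varepsilon$ and $B_\varrho$ be closed balls of radii $\varepsilon$ and $\varrho$ around $\theta^*$ and $\gamma^*$, contained in the interiors of $\Theta$ and $\Gamma$.

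**Assumption 1 (Local convexity).** The matrices $I=E\nabla^2\ell(\theta^*)$ and $H=E\nabla^2g(\gamma^*)$ exist and are positive definite.

**Assumption 2 (Smooth losses).** The Hessian $\nabla^2\ell$ is $L_1(Z)$-Lipschitz on $B_\varepsilon$. For both values of $\delta$, the Hessian $\nabla^2g$ is $L_2(W)$-Lipschitz on $B_\varrho$. Both $EL_1$ and $EL_2$ are finite.

**Assumption 3 (Smooth propensity score).** The set $\Gamma$ is compact, and $\pi(W;\cdot)$ is continuous on $\Gamma$ and twice continuously differentiable in its interior. Moreover, $\pi\ge\eta>0$ and $\|\nabla\pi\|\le L_3(W)$, with $EL_3^2<\infty$.

**Assumption 4 (Well-posedness).**

(a) $E\|\nabla\ell(\theta^*)\|^2<\infty$.

(b) W.h.p., $\hat\theta_{\mathcal P}$ lies in a fixed compact set $D\subset\Theta$ on which $\ell$ is continuous and bounded below by an integrable function of $Z$.

Assumptions 1–3 are those of Liu et al. (2026), slightly weakened: we need only first moments of $L_1$ and $L_2$, and no moment bound on $\nabla^2\pi$.

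Assumption 4 is not listed in that paper, but it follows from properties used there. Part (a) is necessary for the leading term of the representation to have the asserted $\sqrt N$ rate. Part (b) holds with $D=B_\varepsilon$ whenever $\hat\theta_{\mathcal P}$ is consistent. Remark 2 shows that (b) is automatic for convex losses and for the local minimizer, and that without it the estimators need not exist.

Define $C_0=E[\nabla\ell(\theta^*)\nabla\log\pi(W;\gamma^*)^\top]$.

**Theorem 1.** *Under Assumptions 1–4,*
$$\begin{aligned}\hat\theta_{CPOU1}-\theta^*={}&-I^{-1}\frac1N\sum_{k=1}^K\sum_{i\in\mathcal S_k}\frac{\delta_i}{\pi(W_i;\gamma^*)}\nabla\ell(Z_i;\theta^*)+I^{-1}C_0(\hat\gamma_{os}-\gamma^*)\\&+O_p(\|\hat\theta_{\mathcal P}-\theta^*\|^2)+o_p(\|\hat\gamma_{os}-\gamma^*\|).\end{aligned}\tag{1}$$
*Moreover, $\hat\theta_{CPOU1}-\theta^*=O_p(N^{-1/2}+n_0^{-1})$.*

This is Theorem 1 of Liu et al. (2026), with the same random remainders and no condition on how fast $n_0$ grows. For larger pilot samples it gives a normal limit.

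**Corollary 1.** *Under Assumptions 1–4, if $\sqrt N/n_0\to0$, then*
$$\sqrt N(\hat\theta_{CPOU1}-\theta^*)\to_d\mathcal N(0,I^{-1}AI^{-1}),$$
*where $A=E[ee^\top]$ and*
$$e=\frac{\delta}{\pi(W;\gamma^*)}\nabla\ell(\theta^*)+C_0H^{-1}\nabla g(\gamma^*).\tag{2}$$

When $n_0=N$, the pilot estimator is the global IPW estimator and the updates do not move it. Corollary 1 therefore also gives the limit of the global estimator, and shows that the two are equally efficient.

**Remark 1.** Liu et al. (2026) print a minus sign in (2), which would be correct if $g$ were the log-likelihood rather than its negative. Let $s$ be the first term of (2). Since $E[s\nabla g(\gamma^*)^\top]=-C_0$ and $\nabla g(\gamma^*)$ has covariance $H$,
$$A=E[ss^\top]-C_0H^{-1}C_0^\top.$$
This is the familiar variance reduction from estimating the weights (Wooldridge 2007). The printed sign would give $E[ss^\top]+3C_0H^{-1}C_0^\top$.

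The results for CPOU2 involve $\Delta=\|\nabla^2f_{\mathcal P}(\theta^*,\gamma^*)-\nabla^2f(\theta^*,\gamma^*)\|$. The original analysis uses $\Delta=O_p(n_0^{-1/2})$, and we state the second moments that give this rate and its analogue for $G$.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\nabla^2\ell(\theta^*)$ and $\nabla^2g(\gamma^*)$ be square integrable. Then (1) holds with $(\hat\theta_{CPOU2},\hat\gamma_{cos})$ in place of $(\hat\theta_{CPOU1},\hat\gamma_{os})$ and with the additional remainder $O_p(\|\hat\theta_{\mathcal P}-\theta^*\|\Delta)$.*

**Corollary 2.** *Under the conditions of Theorem 2, if $\sqrt N/n_0\to0$, then $\sqrt N(\hat\theta_{CPOU2}-\theta^*)\to_d\mathcal N(0,I^{-1}AI^{-1})$.*

## 5. Conclusion

The first-order theory of both CPOU methods follows from one linearization and a law of large numbers for the pilot sample. The latter needs only equal selection probabilities and nonpositive correlations between selections.

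Homogeneity of the missing mechanism is used only to absorb a term $o_p(N^{-1/2})$ when the pilot sample is small. Hence, when $\sqrt N/n_0\to0$, all four results hold even if the storage rule depends on which records are incomplete. Growing dimensions and machine-specific propensity models are not covered here.

## Supplementary Material: Proofs

### S.1. Common Notation

We treat the two parameters together, using the following table.

| Case | loss $m$ | weight $w(\gamma)$ | $\beta^*$ | $J$ | $C$ | $L$ |
|---|---|---|---|---|---|---|
| nuisance | $g$ | $1$ | $\gamma^*$ | $H$ | $0$ | $L_2$ |
| target | $\ell$ | $\delta/\pi(W;\gamma)$ | $\theta^*$ | $I$ | $C_0$ | $L_1$ |

In both cases $0\le w\le\eta^{-1}$ and $\|\nabla w\|\le\eta^{-2}L_3$. With $s=w(\gamma^*)\nabla m(\beta^*)$, we have
$$Es=0,\quad E\|s\|^2<\infty,\quad E[w(\gamma^*)\nabla^2m(\beta^*)]=J,\quad E[\nabla m(\beta^*)\nabla w(\gamma^*)^\top]=-C.\tag{3}$$

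To check (3) in the target case, note that MAR gives $E[w(\gamma^*)\mid Z,T]=1$ and $E[\nabla w(\gamma^*)\mid Z,T]=-\nabla\log\pi(W;\gamma^*)$. On $B_\varepsilon$, the gradient $\nabla\ell$ has the integrable bound $\|\nabla\ell(\theta^*)\|+\varepsilon\|\nabla^2\ell(\theta^*)\|+\varepsilon^2L_1$. We may thus differentiate $E\ell$ at its minimizer, which gives $E\nabla\ell(\theta^*)=0$.

In the nuisance case, $g$ is finite on $B_\varrho$ for $\delta=0$, so $\pi<1$ there. With $\lambda=\log\{\pi/(1-\pi)\}$,
$$\nabla g=(\pi-\delta)\nabla\lambda,\qquad\nabla^2g=\pi(1-\pi)\nabla\lambda\nabla\lambda^\top+(\pi-\delta)\nabla^2\lambda.\tag{4}$$
Conditioning on $W$ at $\gamma=\gamma^*$ gives $E[ss^\top]=E[\pi(1-\pi)\nabla\lambda\nabla\lambda^\top]=H$ and $Es=0$.

### S.2. Three Lemmas

**Lemma 1 (Pilot averages).** *The following hold for $\mathbb P_0$, and hence for $\mathbb P_N$ by taking $n_0=N$.*

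*(a) If $E\|h\|^2<\infty$, then $\mathbb P_0h=Eh+O_p(n_0^{-1/2})$.*

*(b) Let $h_\gamma(X)$ be continuous in $\gamma\in B_\varrho$, with $E\sup_\gamma\|h_\gamma\|<\infty$. If $\bar\gamma\to_p\gamma^*$, then $\mathbb P_0h_{\bar\gamma}\to_pEh_{\gamma^*}$. In particular, $\mathbb P_0h\to_pEh$ for integrable $h$.*

*Proof.* It suffices to treat scalar functions, and in (a) nonnegative ones. Given the data and the partition, the selection indicators have mean $n_0/N$ and nonpositive covariances. So $\mathbb P_0h$ has conditional mean $\mathbb P_Nh$ and conditional variance at most $\mathbb P_Nh^2/n_0$. Hence $E\mathbb P_0h=Eh$ and $\operatorname{Var}(\mathbb P_0h)\le2Eh^2/n_0$, which proves (a).

For (b), put $h'=h_{\gamma^*}1\{|h_{\gamma^*}|\le1/r\}$ and $\omega_r=\sup_{\|\gamma-\gamma^*\|\le r}|h_\gamma-h'|$. For fixed $r\in(0,\varrho]$, w.h.p.
$$|\mathbb P_0h_{\bar\gamma}-Eh_{\gamma^*}|\le|\mathbb P_0h'-Eh'|+(\mathbb P_0\omega_r+E\omega_r).$$
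The first term is $o_p(1)$ by (a). The second has mean $2E\omega_r$, which tends to zero as $r\downarrow0$ by dominated convergence. Markov's inequality completes the proof. ∎

**Lemma 2 (Linearization).** *Let $\bar\beta=\beta^*+a$ and $\bar\gamma=\gamma^*+b$, where $a$ and $b$ are any random vectors that are $o_p(1)$. For $j\in\{0,N\}$, put*
$$U_j=\mathbb P_j[w(\bar\gamma)\nabla m(\bar\beta)],\qquad M_j=\mathbb P_j[w(\bar\gamma)\nabla^2m(\bar\beta)].$$
*Then $M_j\to_pJ$ and*
$$U_j-M_ja=\mathbb P_js-Cb+O_p(\|a\|^2)+o_p(\|b\|).\tag{5}$$

In the nuisance case the weight is constant, and we always take $b=0$.

*Proof.* W.h.p., $\bar\beta$ and $\bar\gamma$ lie in the balls of Assumption 2. Then $M_j$ is within $\eta^{-1}\|a\|\mathbb P_jL=o_p(1)$ of $\mathbb P_j[w(\bar\gamma)\nabla^2m(\beta^*)]$, which tends to $J$ by Lemma 1(b) and (3).

Taylor's formula around $\bar\beta$ gives
$$\|\nabla m(\bar\beta)-\nabla^2m(\bar\beta)a-\nabla m(\beta^*)\|\le L\|a\|^2.$$
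Also $w(\bar\gamma)=w(\gamma^*)+v(\bar\gamma)^\top b$, where $v(\gamma)=\int_0^1\nabla w(\gamma^*+t(\gamma-\gamma^*))\,dt$. Multiplying the Taylor formula by $w(\bar\gamma)$ and averaging, we obtain
$$U_j-M_ja=\mathbb P_js+\mathbb P_j[\nabla m(\beta^*)v(\bar\gamma)^\top]\,b+O_p(\|a\|^2).$$
The matrix in brackets is bounded by $\eta^{-2}L_3\|\nabla m(\beta^*)\|$, which is integrable by the Cauchy–Schwarz inequality. Its average tends to $-C$ by Lemma 1(b) and (3). ∎

**Lemma 3 (Pilot estimates).** *Both $\hat\gamma_{\mathcal P}-\gamma^*$ and $\hat\theta_{\mathcal P}-\theta^*$ are $O_p(n_0^{-1/2})$.*

*Proof.* Apply the following argument first to the nuisance case, with $D=\Gamma$ and $\bar\gamma=\gamma^*$. Then apply it to the target case, with $\bar\gamma=\hat\gamma_{\mathcal P}$. Let $a$ be the error of the pilot estimate in question.

Fix $\beta\in D\setminus\{\beta^*\}$ and put
$$h_r=\min\big\{1/r,\ \inf w(\gamma)[m(\beta')-m(\beta^*)]\big\},$$
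where the infimum is over $\beta'\in D$ and $\gamma\in\Gamma$ with $\|\beta'-\beta\|<r$ and $\|\gamma-\gamma^*\|<r$. These functions have a common integrable lower bound, by $g\ge0$ or by Assumption 4(b). As $r\downarrow0$, they increase to $w(\gamma^*)[m(\beta)-m(\beta^*)]$, whose mean is $Em(\beta)-Em(\beta^*)>0$.

Thus $Eh_r>0$ for some $r$, and $\mathbb P_0h_r>0$ w.h.p. by Lemma 1. So w.h.p. every point of $D$ within distance $r$ of $\beta$ has a larger pilot loss than $\beta^*$. For each $t>0$, finitely many such neighborhoods cover $\{\beta\in D:\|\beta-\beta^*\|\ge t\}$. Hence $a=o_p(1)$.

The pilot estimate is therefore an interior minimizer w.h.p., and $U_0=0$ there. Now (5) and Lemma 1(a) give $a=O_p(n_0^{-1/2}+\|b\|)+o_p(\|a\|)$. Here $b=0$ in the first application and $b=O_p(n_0^{-1/2})$ in the second, so $a=O_p(n_0^{-1/2})$ in both. ∎

### S.3. Proofs of Theorem 1 and Corollary 1

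**The expansion.** Let $\bar\beta$ be the pilot estimate. Since $M_N\to_pJ$, its Newton update exists w.h.p. and has error $a-M_N^{-1}U_N=-M_N^{-1}(U_N-M_Na)$. By (5) and $\mathbb P_Ns=O_p(N^{-1/2})$, this error equals
$$-J^{-1}\mathbb P_Ns+J^{-1}Cb+O_p(\|a\|^2)+o_p(\|b\|+N^{-1/2}).\tag{6}$$
In the nuisance case, (6) and Lemma 3 give
$$\hat\gamma_{os}-\gamma^*=-H^{-1}\mathbb P_N\nabla g(\gamma^*)+O_p(n_0^{-1})+o_p(N^{-1/2}).\tag{7}$$

We may therefore use (6) in the target case with $b=\hat\gamma_{os}-\gamma^*$. This gives (1) with one extra remainder, $o_p(N^{-1/2})$. Substituting (7) yields
$$\hat\theta_{CPOU1}-\theta^*=-I^{-1}\mathbb P_Ne+O_p(n_0^{-1})+o_p(N^{-1/2}).$$
The rate in Theorem 1 follows, and the central limit theorem gives Corollary 1.

**The form of the remainder.** The extra remainder is $o_p(\|b\|)$ provided that
$$\lim_{t\downarrow0}\limsup_{N\to\infty}P(\sqrt N\|b\|\le t)=0.\tag{8}$$
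If $\sqrt N/n_0\to0$, then $\sqrt Nb\to_d\mathcal N(0,H^{-1})$ by (7). So (8) holds, and the proof is complete in this case.

**Small pilot samples.** Splitting the sequence according to whether $n_0\ge N^{2/3}$, it remains to prove (8) when $n_0=o(N)$. The idea is that the indicators outside the pilot sample add noise of order $N^{-1/2}$ to $b$.

We use the Kolmogorov–Rogozin inequality (Rogozin 1961, Theorem 1). Write $q(\xi,u)=\sup_xP(x\le\xi\le x+u)$. There is an absolute constant $c_0$ such that, for independent real random variables $\xi_i$ and $u\ge\kappa>0$,
$$q\Big(\sum_i\xi_i,u\Big)\le\frac{c_0u}{\kappa}\Big[\sum_i\{1-q(\xi_i,\kappa)\}\Big]^{-1/2}.\tag{9}$$

Let $\mathcal F$ be generated by all $(Z_i,T_i)$, the partition, $\mathcal P$, and $(\delta_i)_{i\in\mathcal P}$. Given $\mathcal F$, the estimate $\hat\gamma_{\mathcal P}$ is fixed and the remaining $\delta_i$ are independent Bernoulli variables with means $\pi(W_i;\gamma^*)$. By the definition of $\hat\gamma_{os}$,
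$$N\nabla^2G(\hat\gamma_{\mathcal P})\,b=N\{\nabla^2G(\hat\gamma_{\mathcal P})(\hat\gamma_{\mathcal P}-\gamma^*)-\nabla G(\hat\gamma_{\mathcal P})\}.\tag{10}$$
Let $Y$ be the first coordinate of the right side. By (4), $Y$ is an $\mathcal F$-measurable term plus $\sum_{i\notin\mathcal P}c(W_i;\hat\gamma_{\mathcal P})\delta_i$, where $c(W;\gamma)$ is the first coordinate of $\nabla\lambda(\gamma)-\nabla^2\lambda(\gamma)(\gamma-\gamma^*)$.

The function $c$ is continuous in $\gamma$, and $P\{c(W;\gamma^*)\ne0\}>0$ because $H_{11}>0$. Hence, for some small $\kappa\in(0,\varrho)$, the event
$$\kappa\le\pi(W;\gamma^*)\le1-\kappa,\qquad\inf_{\|\gamma-\gamma^*\|\le\kappa}|c(W;\gamma)|>\kappa$$
has probability greater than $2\kappa$. Since $n_0=o(N)$, w.h.p. at least $\kappa N$ indices outside $\mathcal P$ satisfy it and $\|\hat\gamma_{\mathcal P}-\gamma^*\|\le\kappa$.

On this $\mathcal F$-measurable event, each of the corresponding summands has conditional $q(\cdot,\kappa)\le1-\kappa$. For fixed $t>0$ and large $N$, (9) gives
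$$P(|Y|\le t\sqrt N\mid\mathcal F)\le2c_0t/\kappa^2.$$
By (10), $|Y|\le2\|H\|N\|b\|$ w.h.p. This proves (8) and Theorem 1. ∎

### S.4. Proofs of Theorem 2 and Corollary 2

With the pilot Hessian, the error of the update is
$$a-M_0^{-1}U_N=-M_0^{-1}(U_N-M_Na)+M_0^{-1}(M_0-M_N)a.$$
Since $M_0\to_pJ$, the first term again has the form (6). For the second, note that
$$\|w(\bar\gamma)\nabla^2m(\bar\beta)-w(\gamma^*)\nabla^2m(\beta^*)\|\le\eta^{-1}L\|a\|+\eta^{-2}L_3\|\nabla^2m(\beta^*)\|\,\|b\|,$$
and that the coefficients of $\|a\|$ and $\|b\|$ are integrable. The second term is therefore
$$O_p(\|a\|\Delta_m+\|a\|^2)+o_p(\|b\|),\qquad\Delta_m=\|(\mathbb P_0-\mathbb P_N)[w(\gamma^*)\nabla^2m(\beta^*)]\|.$$

Here $\Delta_\ell=\Delta$, and $\|a\|\Delta_m=O_p(n_0^{-1})$ by Lemmas 1(a) and 3. Thus (7) holds for $\hat\gamma_{cos}$, and the rest of Section S.3 applies with $b=\hat\gamma_{cos}-\gamma^*$. The only change is in (10), where the $\mathcal F$-measurable matrix $\nabla^2G_{\mathcal P}(\hat\gamma_{\mathcal P})$ replaces $\nabla^2G(\hat\gamma_{\mathcal P})$, so that $c$ is simply the first coordinate of $\nabla\lambda$. ∎

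**Remark 2 (On Assumption 4(b)).** The gradient bound in Section S.1 shows that $\ell$ has an integrable envelope on $B_\varepsilon$. So Assumption 4(b) is automatic if $\hat\theta_{\mathcal P}$ is taken to be the minimizer over $B_\varepsilon$. The proof of Lemma 3 with $D=B_\varepsilon$ also shows that, w.h.p., the pilot loss is larger everywhere on the boundary of $B_\varepsilon$ than at $\theta^*$. If $\Theta$ and $\ell$ are convex, all global minimizers then lie in $B_\varepsilon$, and the assumption again holds.

For a global minimizer of a general loss, the assumption cannot be dropped. Let $Z$ be uniform on $[-1,1]$, and let $\pi=\gamma\in[1/4,3/4]$ with $\gamma^*=1/2$. Let $E_1,E_2,\dots$ list the finite unions of rational intervals that have probability at most $1/2$. On $\Theta=\mathbb R$, set
$$\ell(z;\theta)=\begin{cases}(\theta-z)^2,&\theta<1,\\ 1\{z\notin E_j\},&j\le\theta<j+1,\ j\ge1.\end{cases}$$
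Assumptions 1–3 and 4(a) hold with $\theta^*=0$. Once the pilot sample has two distinct complete cases, its loss is positive for $\theta<1$ and zero on some $[j,j+1)$. Every pilot minimizer then lies where $f$ is piecewise constant in $\theta$, and the Newton step is undefined.
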